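# A Short Proof of the Best-of-Both-Worlds Guarantee for Follow-the-Perturbed-Leader with Conditional Geometric Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret of Follow-the-Perturbed-Leader (FTPL) in $K$-armed bandits. Chen et al. (2025) showed that FTPL with Fréchet perturbations has the Best-of-Both-Worlds (BOBW) guarantee even when its loss estimator stops after $(K\vee4)\log t$ resampling steps. Their proof relies on a long earlier analysis of FTPL. We give a short, self-contained proof by showing that FTPL satisfies the same self-bounding inequality as Tsallis-INF. Both regret bounds follow from this inequality, with explicit constants. The argument needs no good event, no tail bound for the estimator, and no monotonicity lemma for ratios of integrals. It also covers the unbiased estimators and general Fréchet-type perturbations considered by Chen et al.

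## 1. Introduction

In the multi-armed bandit problem, a player selects one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. The player aims to do nearly as well as the best fixed arm $i^*$.

When the losses are i.i.d. with suboptimality gaps $\Delta_i$, the benchmark regret is $O(\sum_{i\ne i^*}\log T/\Delta_i)$ (Lai & Robbins, 1985). When an adversary chooses them, it is $O(\sqrt{KT})$ (Audibert & Bubeck, 2009). A policy attaining both without knowing the setting has the Best-of-Both-Worlds guarantee (BOBW, Bubeck & Slivkins, 2012). For Tsallis-INF (Zimmert & Seldin, 2021), both bounds come from one inequality between the regret $\mathcal R(T)$ and the arm-selection probabilities $w_{t,i}$:

$$
\mathcal R(T)\le C\sum_{t=1}^T\frac1{\sqrt t}\sum_{i\ne i^*}\mathbb E\big[\sqrt{w_{t,i}}\big].\tag{1}
$$

Follow-the-Perturbed-Leader (FTPL) selects arms without computing $w_t$. Honda et al. (2023) proved its BOBW guarantee for Fréchet perturbations with shape 2, and Lee et al. (2024) extended this to a class of Fréchet-type distributions. Both works estimate losses by Geometric Resampling (GR, Neu & Bartók, 2016). Chen et al. (2025) introduced Conditional Geometric Resampling (CGR), which lowers the average cost per round from $O(K^2)$ to $O(K\log K)$. Their main theorem states that the BOBW guarantee survives when CGR is stopped after $(K\vee4)\log t$ draws.

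The proof of that theorem bounds the bias caused by stopping and cites Honda et al. (2023) for the rest. The cited analysis bounds the regret through estimated loss gaps. To return to probabilities in the stochastic setting, it splits each round according to a good event, on which $i^*$ leads by a wide margin. Later work has shortened parts of this route (see Appendix A).

**Contribution of the Paper** We prove (1) directly for FTPL. To our knowledge, this has not been done before for $K$ arms with i.i.d. perturbations. The main new step is Lemma 4, which bounds the total stability of all arms by a constant times $\sum_{i\neq i^*}\sqrt{w_{t,i}}$ in every state of the algorithm. We thereby obtain Theorem 5 and Proposition 4 of Chen et al. (2025) for the same algorithms and parameters. No result from earlier regret analyses is assumed. Table 1 lists what is replaced.

*Table 1.* Steps of the existing proof (Honda et al., 2023; Chen et al., 2025) and their replacements.

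| Step | Existing proof | This paper |
|---|---|---|
| Stability in terms of rank | Monotonicity of a ratio of integrals, then its extremal case | One differential inequality and Cauchy–Schwarz |
| Stability of $i^*$ | Good event and tail bound for the estimator | Probabilities sum to one |
| Penalty | One bound for each setting | One line for both |
| Stochastic regret | Upper and lower bounds on and off the good event | Immediate from (1) |
| Bias | Fréchet integrals and cases on $K$ | Doubling inequality for the tail |

## 2. Problem Setup

Let $K\ge2$. In round $t$ the environment picks $\ell_t\in[0,1]^K$, and the player pulls an arm $I_t$ and observes $\ell_{t,I_t}$. The pseudo-regret is

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i^*}),\qquad i^*\in\arg\min_i\mathbb E\sum_{t=1}^T\ell_{t,i}.
$$

In the adversarial setting, $\ell_t$ may depend on the past. In the stochastic setting, the $\ell_t$ are i.i.d. with mean $\mu$ and the optimal arm is unique, so that $\Delta_i=\mu_i-\mu_{i^*}>0$ for $i\ne i^*$. We write $\mathbb E_t$ for the expectation given $\ell_t$ and everything before round $t$, and $e_i$ for the $i$-th unit vector.

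### 2.1. Follow-the-Perturbed-Leader

FTPL maintains the sum $\hat L_t=\sum_{s<t}\hat\ell_s$ of its loss estimates and pulls

$$
I_t=\arg\min_i\{\hat L_{t,i}-r_{t,i}/\eta_t\}.
$$

Here $\eta_t$ is the learning rate, and the $r_{t,i}$ are i.i.d. with distribution function $F$ and density $f$. Put $\bar F=1-F$ and $g=\bar F^{-1/2}$, so that $g$ is nondecreasing and $g\ge1$.

**Assumption 1.** We have $F(0)=0$ and $0<F(x)<1$ for $x>0$. Moreover:

1. $g(x)\ge x$ for all $x$.
2. $g$ is $a$-Lipschitz on $\mathbb R$ for some $a\ge1$.
3. $f/F$ is nonincreasing on $(0,\infty)$.

The Fréchet distribution $\mathcal F_2$, given by $F(x)=e^{-1/x^2}$, satisfies this assumption with $a=1$. Indeed, $\bar F(x)\le x^{-2}$ and $f(x)/F(x)=2x^{-3}$. With $s=x^{-2}$ we also have $1-e^{-s}=2e^{-s/2}\sinh(s/2)\ge se^{-s/2}$, and hence

$$
g'(x)=\frac{s^{3/2}e^{-s}}{(1-e^{-s})^{3/2}}\le e^{-s/4}\le1.
$$

Within one round we drop the index $t$ and write

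$$
\lambda_i=\eta_t\big(\hat L_{t,i}-\min_j\hat L_{t,j}\big),\qquad B_i=\{j:\lambda_j\le\lambda_i\},\qquad\sigma_i=|B_i|.
$$

Thus $\min_i\lambda_i=0$. We call $I=\arg\max_j(r_j-\lambda_j)$ the winner, which is almost surely unique. Let $\phi_i(\lambda)=\mathbb P(I=i)$. Arm $i$ wins when $r_i$ exceeds a threshold $Y_i$ that is independent of $r_i$, so

$$
w_i=\phi_i(\lambda)=\mathbb E[\bar F(Y_i)]>0,\qquad Y_i=\lambda_i+\max_{j\ne i}(r_j-\lambda_j).\tag{2}
$$

### 2.2. Geometric Resampling

Suppose that $I_t=i$. The estimator draws independent perturbation vectors conditioned on an event $\mathcal A_i$ of probability $p_i$. After each draw, it stops if $i$ is the winner or if the number of draws is at least $G_t$. With $M_t$ the final number of draws, it returns

$$
\hat\ell_t=\frac{\ell_{t,i}M_t}{p_i}\,e_i.
$$

The variants are as follows.

| Variant | $\mathcal A_i$ | $p_i$ | $G_t$ |
|---|---|---|---|
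| GR | Sure event | $1$ | $\infty$ |
| CGR I | $r_i=\max_{j\in B_i}r_j$ | $1/\sigma_i$ | $\infty$ |
| CGR II | $r_i=\max_{j\in B_i}r_j\ge\lambda_i$ | $(1-F(\lambda_i)^{\sigma_i})/\sigma_i$ | $\infty$ (unbiased) or finite (biased) |

Appendix B.1 checks that the samplers of Chen et al. (2025) realize these conditional distributions. The regret analysis uses only two moments of the estimator.

**Lemma 1.** *Let Assumption 1 hold and let $G_t\ge a^2K\log t$. For each variant there are $b_{t,i}\in[0,t^{-1/2}]$ such that*

$$
\mathbb E_t[\hat\ell_{t,i}]=(1-b_{t,i})\ell_{t,i},\qquad\mathbb E_t[\hat\ell_{t,i}^2]\le2/w_{t,i}.
$$

The proof is in Appendix B.2.

## 3. Proposed Technique

In this section we fix one round and let Assumption 1 hold. Expectations are over the perturbation only. The lemmas are proved in Appendix C.

### 3.1. General Idea

To obtain (1), we bound each contribution to the regret by a multiple of

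$$
S=\sum_{i\ne i^*}\sqrt{w_i}.
$$

Apart from the bias, there are two contributions. The *penalty* is governed by the size of the winner's perturbation. The *stability* is governed by how quickly an arm loses probability when its loss increases, which we measure by

$$
\rho_i=\sup_{u>0}\frac{\phi_i(\lambda)-\phi_i(\lambda+ue_i)}{2auw_i}.\tag{3}
$$

The analysis of Tsallis-INF suggests proving $\rho_i=O(\sqrt{w_i})$ for every arm. We instead count the exceptions. Only $O(a^2S^2)$ arms other than $i^*$ can have $\rho_i>2\sqrt{w_i}$, and any $n$ arms contribute only $O(\sqrt n)$ to $\sum_i\rho_i$. The exceptions therefore cost $O(aS)$.

### 3.2. Penalty and Stability

The penalty is controlled by the tail of the perturbation alone.

**Lemma 2.** *For every arm $i$, $\ \mathbb E[r_i\mathbb 1\{I=i\}]\le2\sqrt{w_i}$.*

For the stability we use three bounds. The first two are versions of the gap and rank bounds of Honda et al. (2023). The third handles the optimal arm.

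**Lemma 3.** *For every arm $i$,*

$$
\text{(a)}\ \ \rho_i\le\frac1{g(\lambda_i)}\le1,\qquad
\text{(b)}\ \ \rho_i\le\sqrt{\frac2{\sigma_i}},\qquad
\text{(c)}\ \ w_i\rho_i\le\sum_{j\ne i}\sqrt{w_j}.
$$

Since (3) is a supremum over all $u>0$, these bounds cover arbitrarily large loss estimates. This is why no tail bound for $M_t$ is needed. The counting argument then gives the key lemma.

**Lemma 4.** $\ \sum_{i=1}^K\rho_i\le20aS$.

This holds whether or not $i^*$ currently leads, so no good event is needed.

## 4. Regret Analysis

We state the regret bounds first and then derive them from the lemmas above.

### 4.1. Regret Bounds

**Theorem 5.** *Let Assumption 1 hold and let $\eta_t=c/\sqrt t$ for any $c>0$. Run FTPL with GR, with CGR I, or with CGR II and $G_t\in[a^2K\log t,\infty]$. Then (1) holds with $C=40a^2c+2/c+1$, and*

$$
\mathcal R(T)\le
\begin{cases}
2C\sqrt{KT}&\text{in the adversarial setting,}\\[1mm]
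\displaystyle C^2\sum_{i\ne i^*}\frac{1+\log T}{\Delta_i}&\text{in the stochastic setting.}
\end{cases}
$$

For $\mathcal F_2$ we have $a=1$, so $G_t=(K\vee4)\log t$ is allowed. This case is the main theorem of Chen et al. (2025, Theorem 5).

**Remark 1.** The Fréchet-type distributions for which Lee et al. (2024) prove BOBW satisfy Assumption 1 after a normalization that leaves the policy unchanged (Appendix D.1). Hence Proposition 4 of Chen et al. (2025) also follows.

**Remark 2.** For $\mathcal F_2$ and $c=0.43$, the same lemmas give $\mathcal R(T)\le11\sqrt{KT}$ (Appendix D.2). The leading constant in Chen et al. (2025, Theorem 10) is $17.37$.

### 4.2. Proof of Theorem 5

We use a standard potential-based decomposition, proved in Appendix C.4. Set $1/\eta_0=0$.

**Lemma 6.** *Almost surely,*

$$
\sum_{t=1}^T\langle\hat\ell_t,w_t-e_{i^*}\rangle\le\sum_{t=1}^T\left[a\eta_t\sum_i\rho_{t,i}w_{t,i}\hat\ell_{t,i}^2+2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)S_t\right].
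$$

We have $\mathcal R(T)=\sum_t\mathbb E\langle\ell_t,w_t-e_{i^*}\rangle$. By Lemma 1, the bias in round $t$ is

$$
\langle\ell_t-\mathbb E_t\hat\ell_t,\,w_t-e_{i^*}\rangle=\sum_ib_{t,i}\ell_{t,i}\big(w_{t,i}-\mathbb 1\{i=i^*\}\big)\le\frac{1-w_{t,i^*}}{\sqrt t},
$$

because the term $i=i^*$ is nonpositive. Lemma 6 and the second moment in Lemma 1 then give

$$
\mathcal R(T)\le\sum_{t=1}^T\mathbb E\left[2a\eta_t\sum_i\rho_{t,i}+2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)S_t+\frac{1-w_{t,i^*}}{\sqrt t}\right].\tag{4}
$$

Now apply Lemma 4, $1/\eta_t-1/\eta_{t-1}\le1/(c\sqrt t)$ and $1-w_{t,i^*}\le S_t$. This proves (1).

The adversarial bound follows from $S_t\le\sqrt K$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. In the stochastic setting, $\mathcal R(T)=\sum_t\sum_{i\ne i^*}\Delta_i\mathbb E[w_{t,i}]$. Subtracting this identity from twice (1) gives

$$
\mathcal R(T)\le\sum_{t=1}^T\sum_{i\ne i^*}\mathbb E\left[2C\sqrt{\frac{w_{t,i}}t}-\Delta_iw_{t,i}\right]\le\sum_{t=1}^T\sum_{i\ne i^*}\frac{C^2}{t\Delta_i},
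$$

where we maximized a quadratic in $\sqrt{w_{t,i}}$. Finally, $\sum_{t\le T}1/t\le1+\log T$. $\square$

## 5. Conclusion

We showed that FTPL with shape-2 Fréchet perturbations satisfies the self-bounding inequality of Tsallis-INF, including under truncated conditional geometric resampling. The BOBW theorem of Chen et al. (2025) is a direct consequence. The proof uses three properties of the perturbation and two moments of the estimator.

## A. Details of Earlier FTPL Analyses

Kim & Tewari (2019) conjectured that minimax-optimal FTPL needs Fréchet-type tails. Honda et al. (2023) and Lee et al. (2024) showed that suitable tails of this type suffice. Zhan et al. (2025) simplified the regret decomposition, while keeping the monotonicity lemma and the good event.

The semi-bandit analyses of Chen et al. (2026) and Chen & Honda (2026) also treat the two settings separately. For ordinary bandits, their stochastic bounds contain an additive $O(K/\min_{i\ne i^*}\Delta_i)$ term, which Theorem 5 does not have. Lee et al. (2026) use surrogate probabilities and an adaptive learning rate. They also show that $G_t=K\log t$ suffices for Pareto perturbations, and note that their bias analysis extends to other Fréchet-type distributions.

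Several of our ingredients come from earlier work.

- The smoothed potential in Lemma 6 is that of Abernethy et al. (2015), and the decomposition is close to that of Zhan et al. (2025). Our Lipschitz condition, which reads $f\le2a\bar F^{3/2}$, strengthens the bounded hazard rate used by Abernethy et al.
- The moment calculation in Lemma 1 follows Neu & Bartók (2016) and Chen et al. (2025). The latter also use a factor-two comparison inside their Fréchet integrals, and obtain $p_i/w_i\le4K/\sigma_i$ for $\mathcal F_2$.
- Lemma 2 is a standard rearrangement bound. Such bounds underlie the link between Tsallis entropy and dependent perturbations in Li et al. (2024).
- The self-bounding step from (1) to logarithmic regret is that of Zimmert & Seldin (2021); see also Wei & Luo (2018).

What we add is Lemma 3(c), Lemma 4, and the short proofs of the rank bound and the bias bound through (2).

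## B. Proofs on Resampling

### B.1. Distribution of the Samples

CGR I draws an unconditioned vector and swaps $r_i$ with the largest coordinate in $B_i$. Almost every $x\in\mathcal A_i$ has $\sigma_i$ preimages, each a permutation of $x$. The output therefore has density $\sigma_i\mathbb 1_{\mathcal A_i}(x)\prod_jf(x_j)$.

CGR II draws $r_i$ from the distribution $F^{\sigma_i}$ truncated to $[\lambda_i,\infty)$. It draws the other coordinates in $B_i$ from $F$ truncated to $[0,r_i]$, and the remaining ones from $F$. The output lies in $\mathcal A_i$, where its density is

$$
\frac{\sigma_iF(x_i)^{\sigma_i-1}f(x_i)}{1-F(\lambda_i)^{\sigma_i}}\prod_{j\in B_i\setminus\{i\}}\frac{f(x_j)}{F(x_i)}\prod_{j\notin B_i}f(x_j)=\frac{\sigma_i}{1-F(\lambda_i)^{\sigma_i}}\prod_jf(x_j).
$$

In both cases the density is a constant multiple of the product density restricted to $\mathcal A_i$. It is thus the conditional density, and the constant is $1/p_i$.

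### B.2. Proof of Lemma 1

*Moments.* If $i$ wins, then $r_i\ge r_j+\lambda_i-\lambda_j$ for all $j$. Taking $j\in B_i$ gives $r_i\ge r_j$, and taking $j$ with $\lambda_j=0$ gives $r_i\ge\lambda_i$. So winning implies $\mathcal A_i$, and each conditioned draw succeeds with probability $q_i=w_i/p_i$.

Given $I_t=i$, the count $M_t$ is a geometric variable with parameter $q_i$, capped at $n=\max\{1,\lceil G_t\rceil\}$. Its mean is $(1-b_i)/q_i$ with $b_i=(1-q_i)^n$, and its second moment is at most $2/q_i^2$. Since $p_iq_i=w_i$,

$$
\mathbb E_t[\hat\ell_{t,i}]=w_i\ell_{t,i}\frac{1-b_i}{p_iq_i}=(1-b_i)\ell_{t,i},\qquad
\mathbb E_t[\hat\ell_{t,i}^2]\le\frac{2w_i}{(p_iq_i)^2}=\frac2{w_i}.
$$

*Bias.* If $G_t=\infty$, then $b_i=0$. Otherwise the variant is CGR II and $b_i\le e^{-q_iG_t}$, so it suffices to prove $q_i\ge1/(2a^2K)$.

If $\sigma_i=1$, then $i$ wins whenever $r_i$ is the largest perturbation. Hence $q_i\ge w_i\ge1/K$.

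If $\sigma_i\ge2$, let $R=\lambda_i\vee\max_{j\ne i}r_j$. Then $Y_i\le2R$ and $g(2R)\le g(R)+aR\le2ag(R)$. By (2),

$$
4a^2w_i\ge\mathbb E[\bar F(R)]=\mathbb P(r_i>R)=\frac{1-F(\lambda_i)^K}K\ge\frac{\sigma_ip_i}K\ge\frac{2p_i}K.\qquad\square
$$

## C. Proofs for the Regret Analysis

### C.1. Proof of Lemma 2

Since $\bar F(x)\le x^{-2}$,

$$
\mathbb E[r_i\mathbb 1\{I=i\}]=\int_0^\infty\mathbb P(r_i>x,\,I=i)\,dx\le\int_0^\infty\min\{w_i,x^{-2}\}\,dx=2\sqrt{w_i}.\qquad\square
$$

### C.2. Proof of Lemma 3

For $0<\alpha\le\beta$ we have $\alpha^{-2}-\beta^{-2}\le2(\beta-\alpha)/(\alpha^2\beta)$. Take $\alpha=g(y)$ and $\beta=g(y+u)$. The Lipschitz condition then gives

$$
\bar F(y)-\bar F(y+u)\le2au\,\bar F(y)\sqrt{\bar F(y+u)}\qquad(y\in\mathbb R,\ u\ge0).\tag{5}
$$

Write $U_j=\bar F(Y_j)$, so that $w_j=\mathbb E[U_j]$. Raising $\lambda_i$ by $u$ raises $Y_i$ by $u$. Thus (5) at $y=Y_i$ yields

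$$
w_i\rho_i\le\mathbb E[U_i^{3/2}].\tag{6}
$$

(a) If $\lambda_i>0$, then some $j\ne i$ has $\lambda_j=0$. Hence $Y_i\ge\lambda_i$ and $\sqrt{U_i}\le1/g(\lambda_i)$. The last inequality also holds if $\lambda_i=0$, since $g(0)=1$. Now apply (6).

(b) The distribution function of $Y_i$ is $H(y)=\prod_{j\ne i}F(y-\lambda_i+\lambda_j)$. For almost every $y>0$ with $H(y)>0$,

$$
\frac{H'(y)}{H(y)}=\sum_{j\ne i}\frac fF(y-\lambda_i+\lambda_j)\ge(\sigma_i-1)\frac{f(y)}{F(y)},
$$

where we kept the terms with $j\in B_i$ and used that $f/F$ is nonincreasing. Since $fH$ vanishes at the other points, $FH'\ge(\sigma_i-1)fH$ almost everywhere. Multiplying by $\bar F$ and integrating gives

$$
\mathbb E[U_i(1-U_i)]=\int\bar FFH'\ge(\sigma_i-1)\int\bar FfH=(\sigma_i-1)\,\mathbb E\int_{Y_i}^\infty\bar Ff=\frac{\sigma_i-1}2\,\mathbb E[U_i^2].
$$

Therefore $\mathbb E[U_i^2]\le2w_i/(\sigma_i+1)$. By (6) and Cauchy–Schwarz,

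$$
w_i\rho_i\le\sqrt{\mathbb E[U_i]\,\mathbb E[U_i^2]}\le w_i\sqrt{2/\sigma_i}.
$$

(c) The probability lost by arm $i$ is gained by the other arms. Raising $\lambda_i$ by $u$ lowers each of their thresholds by at most $u$. By (5) at $y=Y_j-u$ and Jensen's inequality,

$$
\phi_i(\lambda)-\phi_i(\lambda+ue_i)\le\sum_{j\ne i}\mathbb E\big[\bar F(Y_j-u)-\bar F(Y_j)\big]\le2au\sum_{j\ne i}\mathbb E\sqrt{U_j}\le2au\sum_{j\ne i}\sqrt{w_j}.\qquad\square
$$

### C.3. Proof of Lemma 4

Write $w_*=w_{i^*}$. Since $1-w_*=\sum_{i\neq i^*}w_i$, we have $1-w_*\le\min\{S,S^2\}$. For the optimal arm, Lemma 3(c) and (a) give

$$
\rho_{i^*}=w_*\rho_{i^*}+(1-w_*)\rho_{i^*}\le2S.
$$

Let $N=\{i\ne i^*:\rho_i>2\sqrt{w_i}\}$. The arms outside $N\cup\{i^*\}$ contribute at most $2S$. It remains to bound the contribution of $N$.

Put $W=\sqrt{w_*}+S$, so that $\mathbb E[r_I]\le2W$ by Lemma 2. For every arm $i$ we have $Y_i\le\lambda_i+r_I-\lambda_I\le\lambda_i+r_I$. Applying Jensen's inequality to $w_i=\mathbb E[g(Y_i)^{-2}]$ gives

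$$
w_i^{-1/2}\le\mathbb E[g(Y_i)]\le g(\lambda_i)+a\,\mathbb E[r_I]\le g(\lambda_i)+2aW.
$$

For $i\in N$, Lemma 3(a) gives $g(\lambda_i)<\frac12w_i^{-1/2}$, and hence $1\le16a^2W^2w_i$. Summing over $N$ and using $W^2\le2(w_*+S^2)$, we obtain

$$
|N|\le32a^2(w_*+S^2)(1-w_*)\le32a^2\big(w_*S^2+S^2(1-w_*)\big)=32a^2S^2.
$$

Order the arms of $N$ by increasing $\lambda_i$. The $k$-th of them has $\sigma_i\ge k$, so Lemma 3(b) gives

$$
\sum_{i\in N}\rho_i\le\sum_{k=1}^{|N|}\sqrt{2/k}\le2\sqrt{2|N|}\le16aS.
$$

The total is at most $(4+16a)S\le20aS$. $\square$

### C.4. Proof of Lemma 6

Define

$$
\Psi_t(L)=\mathbb E_r\max_i\Big\{\frac{r_i-r_{i^*}}{\eta_t}-L_i+L_{i^*}\Big\}.
$$

This is finite because $\bar F(x)\le x^{-2}$, and nonnegative by the choice $i=i^*$. Also $\Psi_0(\hat L_1)=0$.

First change the learning rate. The maximizer in $\Psi_t(\hat L_t)$ is the winner $I$. Using the same index in $\Psi_{t-1}(\hat L_t)$ gives

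$$
\Psi_t(\hat L_t)-\Psi_{t-1}(\hat L_t)\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathbb E_r[r_I-r_{i^*}]\le2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)S_t.\tag{7}
$$

The last step uses $r_I-r_{i^*}\le\sum_{i\ne i^*}r_i\mathbb 1\{I=i\}$ and Lemma 2.

Next add the estimate, which has the form $\hat\ell_t=xe_i$ with $x\ge0$. For fixed $r$, the function $\max_j(r_j/\eta_t-L_j)$ has slope $-1$ in $L_i$ while $i$ wins, and slope $0$ otherwise. Hence

$$
\begin{aligned}
\Psi_t(\hat L_{t+1})-\Psi_t(\hat L_t)
&=\hat\ell_{t,i^*}-\int_0^x\phi_i(\lambda+\eta_tse_i)\,ds\\
&\le-\langle\hat\ell_t,w_t-e_{i^*}\rangle+a\eta_t\rho_{t,i}w_{t,i}x^2,
\end{aligned}\tag{8}
$$

since $\phi_i(\lambda+\eta_tse_i)\ge w_{t,i}-2a\eta_ts\rho_{t,i}w_{t,i}$ by (3).

Sum (7) and (8) over $t$. The left sides telescope to $\Psi_T(\hat L_{T+1})\ge0$, which proves the lemma. $\square$

## D. Further Consequences

### D.1. General Fréchet-Type Perturbations

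Lee et al. (2024) prove BOBW for a class $\mathfrak D_2$. By definition, each member has a finite left endpoint and a density, and satisfies the following conditions among others:

- $f$ is eventually nonincreasing.
- $f/\bar F$ is bounded.
- $f/F$ is nonincreasing.
- The quantiles $x_k=\inf\{x:F(x)\ge1-1/k\}$ are $\Theta(\sqrt k)$.

Shift the left endpoint to $0$, as Chen et al. (2025) do. On $[x_k,x_{k+1}]$ we have $1/(k+1)\le\bar F\le1/k$, so $\bar F(x)=\Theta(x^{-2})$ as $x\to\infty$.

For large $x$, monotonicity of $f$ gives $xf(x)/2\le\bar F(x/2)$, and thus $f(x)=O(x^{-3})$. Hence $g'=f/(2\bar F^{3/2})$ is bounded for large $x$. It is also bounded on bounded intervals, where $f/\bar F$ is bounded and $\bar F$ is bounded away from zero. So $g$ is Lipschitz.

Finally, $\kappa=\sup_{x>0}x/g(x)$ is finite. Dividing both the perturbations and $c$ by $\kappa$ changes neither the selected arms nor the estimates. It replaces $g(x)$ by $g(\kappa x)\ge x$, so Assumption 1 holds.

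### D.2. Improved Adversarial Constant

Let $a=1$. Lemma 3(b) gives $\sum_i\rho_{t,i}\le2\sqrt{2K}$. Insert this and $S_t\le\sqrt K$ into (4), and telescope the penalty. The result is

$$
\mathcal R(T)\le\Big(8\sqrt2\,c+\frac2c\Big)\sqrt{KT}+2\sqrt T.
$$

For $c=0.43$ and $K\ge2$, this is at most $9.52\sqrt{KT}+2\sqrt T\le11\sqrt{KT}$.
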